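# LMS is a Product of Contractions: A Short Proof of its Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hassibi, Sayed and Kailath that the LMS algorithm is an $H^\infty$ optimal filter. When all the disturbances are listed in one vector, each LMS step overwrites one noise sample with the negative of one prediction error. It does so by a linear map that fixes a hyperplane and multiplies its normal by a number between $-1$ and $0$. The energy bound follows with no squares to expand and no inequalities to sum. The same argument covers normalized LMS and the linearized errors of backpropagation.

## 1 Introduction

A basic task in adaptive filtering is to predict the output $h_i^Tw$ of a linear model with unknown weights $w$ from noisy measurements of its earlier outputs. The least-mean-squares (LMS) algorithm [1] does this by taking one gradient step per measurement. Hassibi, Sayed and Kailath [2, Theorem 1] proved that, for exciting inputs and a small enough learning rate, its worst-case ratio of prediction error energy to disturbance energy is one, and that no causal estimator does better. Their argument studies a sequence of indefinite quadratic forms by means of Hessians and Schur complements.

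Shorter proofs have since been given. The simplest that we know establish a one-step energy relation and sum it over time. Sayed and Rupp [3] derive such a relation from the Cauchy–Schwarz inequality. Azizan and Hassibi [4, Section 3], following [5], square two error equations and subtract them to obtain, in the notation of Section 2,

$$\mu^{-1}|w-w_{i-1}|^2+v_i^2=\mu^{-1}|w-w_i|^2+e_i^2+(1-\mu|h_i|^2)(e_i+v_i)^2. \tag{1}$$

In this paper we remove both the quadratic computation and the summation. We give each noise sample a coordinate of its own. The only equation left to verify is then linear, and the condition on the learning rate is read off from one eigenvalue.

Adding one coordinate per measurement is an old device. Herman, Lent and Hurwitz [6] use it to apply Kaczmarz's projection method to inconsistent systems, and it is used for noisy online learning in [7, 8]. That an over-relaxed projection does not increase distances is also classical [9]. Our contribution, which we have not seen elsewhere, is to observe that ordinary LMS is such an over-relaxed projection and that the added coordinates record its prediction errors. For the lower bound we claim no new idea: we take the disturbance proposed informally in [2] and pair it with its negative, as is standard in minimax estimation [10]. The proofs below rely on none of these references.

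## 2 Linear Minimax Adaptive Filtering

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$. For a sequence, $\|\cdot\|^2$ denotes its energy, the sum of the squares of its entries. The data are real; for complex data, read every transpose as a conjugate transpose.

### 2.1 Formulation of the Problem

The measurements are

$$d_i=h_i^Tw+v_i,\qquad i\ge0, \tag{2}$$

where the inputs $h_i\in\mathbb R^n$ are known, while $w\in\mathbb R^n$ and the finite-energy noise $v=(v_i)$ are not. Fix an initial guess $w_{-1}$ and a constant $\mu>0$. A *causal estimator* $\mathcal F$ is any rule, linear or not, that produces an estimate $w_i$ from $d_0,\dots,d_i$ for each $i\ge0$. Its prediction errors are

$$e_i=h_i^T(w-w_{i-1}).$$

We collect the unknowns in the *disturbance vector*

$$z=\big(\mu^{-1/2}(w-w_{-1});\ v_0,v_1,\dots\big),\qquad \|z\|^2=\mu^{-1}|w-w_{-1}|^2+\|v\|^2 .$$

**Problem 1 (Minimax Prediction)** *Determine*

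$$\gamma_{opt}=\inf_{\mathcal F}\gamma(\mathcal F),\qquad\text{where}\quad \gamma(\mathcal F)=\sup_{z\ne0}\frac{\|e\|}{\|z\|},$$

*and find a causal estimator that attains it.* ■

The gain $\gamma(\mathcal F)$ is the $H^\infty$ norm of the map from $z$ to $e$.

**Definition 1 (Exciting Inputs)** *The inputs are exciting if $\sum_{i\ge0}|h_i|^2=\infty$.* ■

### 2.2 Main Result

**Theorem 1 (LMS Algorithm)** *Suppose that the inputs in (2) are exciting and that*

$$\mu|h_i|^2\le1\quad\text{for all } i. \tag{3}$$

*Then $\gamma_{opt}=1$, and this value is attained by the LMS algorithm*

$$w_i=w_{i-1}+\mu h_i(d_i-h_i^Tw_{i-1}). \tag{4}$$

■

This contains Theorem 1 of [2], whose hypothesis $\mu<\inf_i 1/|h_i|^2$ implies (3).

**Proof of Theorem 1:** *LMS has gain at most one.* Put

$$\begin{aligned}
z_i&=\big(\mu^{-1/2}(w-w_{i-1});\ -e_0,\dots,-e_{i-1},\ v_i,\ v_{i+1},\dots\big),\\
a_i&=\big(\mu^{1/2}h_i;\ 0,\dots,0,\ 1,\ 0,\dots\big),
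\end{aligned}$$

with the $1$ in the position of $v_i$. Then $z_0=z$ and

$$a_i^Tz_i=e_i+v_i=d_i-h_i^Tw_{i-1}.$$

Subtracting this multiple of $a_i$ from $z_i$ turns $w_{i-1}$ into $w_i$, by (4), and turns $v_i$ into $-e_i$. That is,

$$z_{i+1}=(I-a_ia_i^T)\,z_i. \tag{5}$$

The map $I-a_ia_i^T$ fixes the vectors orthogonal to $a_i$ and multiplies $a_i$ by $1-\|a_i\|^2=-\mu|h_i|^2\in[-1,0]$. It therefore lengthens no vector. Hence $\|(e_0,\dots,e_{i-1})\|\le\|z_i\|\le\|z\|$ for every $i$, and so $\|e\|\le\|z\|$.

*Every causal estimator has gain at least one.* Since the inputs are exciting, one of the $n$ coordinate unit vectors $u$ has $\sum_i|h_i^Tu|^2=\infty$. Let $y=(h_0^Tu,\dots,h_N^Tu,0,0,\dots)$, and consider the two disturbances

$$w=w_{-1}\pm u,\qquad v=\mp y.$$

Both give $d_i=h_i^Tw_{-1}$ for $i\le N$, so $\mathcal F$ produces the same estimates for both up to time $N$. The two error sequences thus satisfy $e_i^+-e_i^-=2y_i$ for $i\le N$, and

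$$2\|y\|\le\|e^+\|+\|e^-\|\le2\gamma(\mathcal F)\sqrt{\mu^{-1}+\|y\|^2}.$$

As $N\to\infty$ we have $\|y\|\to\infty$, so $\gamma(\mathcal F)\ge1$. ■

### 2.3 Example

Take scalar inputs $h_i=\pm1$, as in [2], and let $\mu=1$. Each map in (5) is then a reflection which, up to sign, exchanges the weight error with the current noise sample. Consequently

$$e_0=h_0(w-w_{-1}),\qquad e_{i+1}=-h_{i+1}h_iv_i .$$

The errors are just the entries of $z$ with some signs changed, so every disturbance is a worst case. For $\mu<1$ each step falls short of a reflection, and for $\mu>1$ it overshoots and lengthens the component along $a_i$.

### 2.4 Further Remarks

The strict inequalities in [2] also follow from (5). Suppose that (3) is strict for every $i$ and that $z\neq0$. If some $a_i^Tz_i\ne0$, that step strictly shortens $z_i$, and $\|e\|<\|z\|$. Otherwise $e=-v$ and the estimate never moves. In that case $\|e\|=\|z\|$ would force $w=w_{-1}$, hence $e=0$, hence $z=0$. So $\|e\|<\|z\|$ in both cases. For the finite-horizon version, note that $e_0,\dots,e_i$ do not depend on $v_i,v_{i+1},\dots$, which may therefore be set to zero.

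Replacing the map in (5) by an orthogonal projection gives Theorem 3 of [2].

**Theorem 2 (Normalized LMS Algorithm)** *In Problem 1, replace $e_i$ by the filtered error $f_i=h_i^T(w-w_i)$. For exciting inputs and any $\mu>0$, the optimal gain is one, and it is attained by*

$$w_i=w_{i-1}+\mu h_ic_i,\qquad c_i=\frac{d_i-h_i^Tw_{i-1}}{1+\mu|h_i|^2}.$$

■

**Proof of Theorem 2:** Define $z_i$ with $f_j$ in place of $e_j$. Then $c_i=a_i^Tz_i/\|a_i\|^2$, and the update gives $c_i=d_i-h_i^Tw_i=f_i+v_i$. So $z_{i+1}=z_i-c_ia_i$ is the projection of $z_i$ onto the hyperplane orthogonal to $a_i$, and $\|f\|\le\|z\|$. The lower bound is unchanged, because the two disturbances produce the same $w_0,\dots,w_N$. ■

## 3 Nonlinear Minimax Adaptive Filtering

Now let $d_i=h_i(w)+v_i$, where the $h_i(\cdot)$ are known differentiable functions. Backpropagation is the recursion

$$w_i=w_{i-1}+\mu g_i\big(d_i-h_i(w_{i-1})\big),\qquad g_i=\nabla h_i(w_{i-1}). \tag{6}$$

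Its prediction error is $e_i=h_i(w)-h_i(w_{i-1})$. Let $e_i'=g_i^T(w-w_{i-1})$ be the linearized error, and let $v_i'=v_i+e_i-e_i'$ be the noise plus the Taylor remainder. The next result contains Theorem 4 of [2].

**Theorem 3 (Backpropagation Algorithm)** *If $\mu|g_i|^2\le1$ for all $i$, then*

$$\|e'\|^2\le\mu^{-1}|w-w_{-1}|^2+\|v'\|^2 .$$

*The inequality is strict if every $\mu|g_i|^2<1$ and the right side is finite and nonzero.* ■

**Proof of Theorem 3:** We may assume $\|v'\|<\infty$. Recursion (6) reads $w_i=w_{i-1}+\mu g_i(e_i'+v_i')$. Any one run of it is therefore a run of LMS with inputs $g_i$, noise $v_i'$ and prediction errors $e_i'$. Apply the first half of the proof of Theorem 1 and the remark on strictness, neither of which uses excitation. ■

Theorem 5 of [2] is a separate, local assertion about the errors $e_i$ themselves. It says that $\|e\|^2/\|z\|^2<1+\epsilon$ when $|w-w_{-1}|$ and $\sup_i|v_i|$ are small enough. Its hypotheses are bounded first and second derivatives, $\mu<\inf_i1/|g_i|^2$, and $\sum_i(b^Tg_i)^2=\infty$ for all $b\ne0$. We do not reprove it, because these hypotheses are insufficient.

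To see this, take $n=1$, $\mu=\frac12$, $w_{-1}=0$ and $v=0$. Choose a smooth $\phi$ with $|\phi'|,|\phi''|\le1$ that equals $0$ on $(-\infty,0]$ and a constant $c>0$ on $[1,\infty)$. Present the functions $h_i$ in blocks $j=1,2,\dots$, where block $j$ is the identity function followed by $256^j$ copies of

$$x\mapsto16^{-j}\phi(2^j-4^jx).$$

All first and second derivatives are bounded by one, and the identity occurs infinitely often, so the hypotheses hold on every run.

Let $w=2^{-k}$. By induction on $j\le k$, the identity step of block $j$ brings the estimate to $2^{-k}(1-2^{-j})$. There the argument of $\phi$ is $2^j(1-2^{j-k})+2^{j-k}\ge1$, so the gradient vanishes and the estimate stays fixed for the rest of the block. At $x=w$, the argument of $\phi$ in block $k$ is $0$. That block thus produces $256^k$ errors equal to $-c\,16^{-k}$. Hence $\|e\|^2\ge c^2$, whereas $\|z\|^2=2\cdot4^{-k}\to0$ as $k\to\infty$.

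## 4 Discussion and Conclusion

We have shown that LMS converts its disturbances into its prediction errors, up to sign, by a product of the contractions $I-a_ia_i^T$. Together with the triangle inequality, this proves its minimax optimality over all causal estimators.

The earlier energy relations are consequences of this description. Taking squared norms in (5) and cancelling common terms gives (1). The proof never needs that identity, because the past errors and the future noise are already part of the vector being shortened. The description also explains the bound on the learning rate. Normalized LMS projects onto a hyperplane, LMS moves past it, and (3) says that LMS goes no farther than the mirror image.

## References

[1] B. Widrow and M. E. Hoff, Jr. Adaptive switching circuits. *IRE WESCON Conv. Rec.*, Pt. 4, pages 96–104, 1960.

[2] B. Hassibi, A. H. Sayed, and T. Kailath. LMS and backpropagation are minimax filters. In *Theoretical Advances in Neural Computation and Learning*, pages 425–447. Kluwer, 1994.

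[3] A. H. Sayed and M. Rupp. Error-energy bounds for adaptive gradient algorithms. *IEEE Trans. on Signal Processing*, 44(8):1982–1989, 1996.

[4] N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. *ICLR*, 2019. arXiv:1806.00952.

[5] B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. on Signal Processing*, 44(2):267–280, 1996.

[6] G. T. Herman, A. Lent, and H. Hurwitz. A storage-efficient algorithm for finding the regularized solution of a large, inconsistent system of equations. *J. Inst. Math. Appl.*, 25:361–366, 1980.

[7] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.

[8] K. Crammer, O. Dekel, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Advances in Neural Information Processing Systems*, pages 1229–1236, 2003.

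[9] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.

[10] C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, pages 1–54. Plenum, 1977.
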